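\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{{\cal M}}
\newcommand{\B}{{\cal B}}
\newcommand{\A}{{\cal A}}
\newcommand{\F}{{\cal F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\square$\vspace{2mm}}
\begin{document}
\title{Asymptotic efficiency of distributed marginal likelihood estimates in discrete hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massam and Wang showed that, in a discrete graphical model, the asymptotic variances of the one-hop, two-hop and global maximum likelihood estimates decrease in this order. We bound the gap between the $r$-hop and global variances, uniformly in the number of variables, for models with bounded degree and parameters. We give a necessary and sufficient condition for the average gap to vanish as $r$ grows. We prove that it holds for all pairwise models whose interactions are positive and bounded away from zero, on arbitrary graphs, with arbitrary main effects and at every temperature. Under a Poincar\'e inequality, the gap of every coordinate decreases geometrically. Examples show that, without this inequality, neither averaging nor strict positivity can be dropped.
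\end{abstract}

\section{Introduction}
Consider $N$ independent observations from a discrete loglinear model, Markov with respect to a graph $G=(V,E)$, with canonical parameter $\theta=(\theta_j, j\in J)$. On a large graph, the maximum likelihood estimate (mle) $\hat\theta$ is usually out of reach. A distributed alternative is to pick a vertex $v$ involved in $\theta_j$ and fit a relaxed marginal model to the variables within distance $r$ of $v$. This gives the $r$-hop estimate $\hat\theta^{\,r}_j$. Write $\sigma^2_{j,r}$ and $\sigma^2_j$ for the asymptotic variances of $\hat\theta^{\,r}_j$ and $\hat\theta_j$. The main result of Massam and Wang (2013, Theorem 2) is
\begin{equation}\label{mw}
\sigma^2_{j,1}\ge\sigma^2_{j,2}\ge\sigma^2_j .
\end{equation}
This leaves open how much is lost by working locally, and whether a radius that does not grow with the graph can make the loss small.
\vspace{3mm}

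Meng, Wei, Wiesel and Hero (2014), who developed the method for Gaussian models, proved monotonicity for all $r$ in that case. Related orderings are in Liang and Jordan (2008) and Mizrahi, Denil and de Freitas (2014). Massam and Wang (2015) identified the local marginal estimates with conditional ones and obtained rates of convergence in growing dimension. Another line of work assumes that a Markov chain mixes well. Koehler, Heckett and Risteski (2023) and Li et al.\ (2024) compare score matching and joint pseudo-likelihood with maximum likelihood, up to factors given by functional inequalities. Glaser, Huang and Gretton (2024) study contrastive divergence under a spectral gap condition. Jan\v{z}ura (1997) examined the efficiency of a class of pseudo-likelihood estimates for lattice Gibbs fields. To our knowledge, no earlier result shows that the $r$-hop variances approach the global ones uniformly in the size of the graph.
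\vspace{3mm}

In this paper we prove three such results, for models in which the degrees, the numbers of levels and the $|\theta_j|$ are bounded. Theorem \ref{criterion} characterizes the families of models for which the average of $\sigma^2_{j,r}-\sigma^2_j$ tends to zero uniformly: the influence of distant variables on the canonical statistic must be approximately of low rank. It need not be small. Our main result, Theorem \ref{attractive}, concerns pairwise models whose log odds ratios are at least some $\gamma>0$ on every edge. It states that
$$
\sum_{j\in J}\sigma^2_j\;\le\;\sum_{j\in J}\sigma^2_{j,r}\;\le\;(1+\epsilon_r)\sum_{j\in J}\sigma^2_j,\qquad \epsilon_r\to0,
$$
with the same sequence $\epsilon_r$ for all graphs and all such parameters. There is no mixing assumption, so critical and low temperature Ising models on lattices and on expanders are covered. For any given tolerance, $|V|$ convex problems of bounded size thus match the total asymptotic variance of the global mle. Theorem \ref{geometric} shows that, under a Poincar\'e inequality, each difference $\sigma^2_{j,r}-\sigma^2_j$ is exponentially small in $r$, whatever the signs and orders of the interactions.
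\vspace{3mm}

As in \eqref{mw}, an asymptotic variance is the variance of the normal limit of $\sqrt N$ times the error, as $N\to\infty$ with the model fixed. All cell probabilities are positive, so the estimates exist with probability tending to one.
\vspace{3mm}

Section 2 fixes the notation. Section 3 expresses the loss of efficiency as a least squares problem. The three theorems are proved in Section 4, and Section 5 gives two examples that mark their limits.

\section{Preliminaries}
\subsection{Hierarchical loglinear models of bounded degree}
Let $X=(X_v,v\in V)$, where $X_v$ takes values in a finite set $I_v$ containing $0$. The support of a cell $i\in\prod_vI_v$ is $S(i)=\{v:i_v\ne0\}$. Let ${\cal D}$ be a family of nonempty complete subsets of $G$ that contains the singletons and is closed under taking nonempty subsets. The family of all cliques gives the graphical model. Put $J=\{j:S(j)\in{\cal D}\}$ and $n=|J|$. The model is
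$$
p(x)=\exp\Big\{\sum_{j\in J}\theta_jT_j(x)-k(\theta)\Big\},\qquad T_j(x)=\one\{x_{S(j)}=j_{S(j)}\}.
$$
Throughout, we assume that
\begin{equation}\label{class}
\mbox{all degrees are at most } d,\qquad 2\le |I_v|\le q,\qquad |\theta_j|\le\beta \mbox{ at the true parameter},
\end{equation}
where $d\ge1$. The letter $C$ denotes a constant that depends only on $(d,q,\beta)$ and may change from line to line.

A vertex lies in the support of at most $q^{d+1}$ elements of $J$, a ball of radius $r$ has at most $(d+1)^r$ vertices, and $|V|\le n$. Each value of $X_v$ has conditional probability at least $\alpha=q^{-1}\exp(-\beta q^{d+1})$ given the other variables. By the chain rule,
\begin{equation}\label{energy}
\Pb(X_S=x_S\mid X_{V\setminus S})\ge\alpha^{|S|},\qquad S\subset V.
\end{equation}

\subsection{The global mle}
Let $L^2_0$ be the space of mean zero functions of $X$, with $\langle f,g\rangle=\E fg$ and norm $\|f\|$. Let $(e_j)$ be the canonical basis of $\R^J$ and $|a|$ the Euclidean norm. For an operator $Z$ we write $Z^*$, $\|Z\|$ and $\|Z\|_2$ for its adjoint, operator norm and Hilbert--Schmidt norm. Define $U:\R^J\to L^2_0$ by $Ue_j=T_j-\E T_j$, and put
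$$
K=U^*U,\qquad \Psi=UK^{-1},\qquad \psi_j=\Psi e_j,\qquad \Pi=\Psi U^*.
$$
Then $K$ is the Fisher information, $\psi_j$ is the influence function of $\hat\theta_j$, and $\Pi$ is the orthogonal projection onto the range of $U$. Since $K_{jj}\le1/4$,
\begin{equation}\label{four}
\sigma_j^2=\|\psi_j\|^2=(K^{-1})_{jj}\ge4 .
\end{equation}

\section{The $r$-hop marginal likelihood estimator}
\subsection{The relaxed $\M_{r,v}$-marginal models}
Let $\M_{r,v}$ be the set of vertices at distance at most $r$ from $v$. Its buffer $\B_{r,v}$ consists of those of its vertices that have a neighbour outside it. Its interior is $\A_{r,v}=\M_{r,v}\setminus\B_{r,v}$, so $\M_{r-1,v}\subset\A_{r,v}$ for $r\ge1$. Let $J_{r,v}=\{k\in J:S(k)\cap\A_{r,v}\ne\emptyset\}$.

The relaxed model for $X_{\M_{r,v}}$ has log-probabilities of the form $\sum_{k\in J_{r,v}}\theta_kT_k$ plus an arbitrary function of the buffer variables. For $r=1,2$ this is the model of Massam and Wang (2013). Summing out the variables outside $\M_{r,v}$ only produces a function of the buffer variables. Hence the relaxed model contains the true marginal distribution, with the true values of $\theta_k$, $k\in J_{r,v}$.

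For each $j\in J$ fix any vertex $v_j\in S(j)$, and let $\hat\theta^{\,r}_j$ be the mle of $\theta_j$ in the relaxed $\M_{r,v_j}$-marginal model. We study
$$
\Delta_r(j)=\sigma^2_{j,r}-\sigma^2_j,\qquad \delta_r=\frac1n\sum_{j\in J}\Delta_r(j).
$$
Let $P_{r,v}f=\E(f\mid X_{V\setminus\A_{r,v}})$. If $f$ depends only on $X_{\M_{r,v}}$, then $P_{r,v}f=\E(f\mid X_{\B_{r,v}})$ by the Markov property. Define
$$
H_r(v)=\{g:\ g\mbox{ depends only on }X_{\M_{r,v}}\mbox{ and }P_{r,v}g=0\}\subset L^2_0.
$$
We call $Z:\R^J\to L^2_0$ {\it $r$-local} if $Ze_k\in H_r(v_k)$ for every $k$. Three facts will be used repeatedly.
\begin{itemize}
\item[(F1)] If $s\ge r+\dist(v,w)$, then $\A_{r,w}\subset\A_{s,v}$ and $H_r(w)\subset H_s(v)$.
\item[(F2)] Each $g\in H_r(w)$ is orthogonal to every function of $X_{V\setminus\A_{r,w}}$.
\item[(F3)] If $Z$ is $r$-local, then $\|Z\|^2\le C^r\max_k\|Ze_k\|^2$.
\end{itemize}
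The first two follow from the definitions. The third holds because, by (F2), each row of $Z^*Z$ has at most $C^r$ nonzero entries.

\subsection{A variational formula for the loss of efficiency}
The first lemma is the classical projection description of influence functions. Together with (F1), it contains \eqref{mw}.

\begin{lemma}\label{variational}
For $j\in J$ and $r\ge1$,
$$
\Delta_r(j)=\min\{\|g-\psi_j\|^2:\ g\in H_r(v_j),\ U^*g=e_j\},
$$
and $\sigma^2_{j,r}$ is the minimum of $\|g\|^2$ over the same set.
\end{lemma}
\pf Put $v=v_j$ and $\tilde Ue_k=T_k-P_{r,v}T_k\in H_r(v)$ for $k\in J_{r,v}$. The relaxed model is hierarchical, so its Fisher information is invertible. The Schur complement of the block of buffer parameters is $\tilde U^*\tilde U$. Therefore $\sigma^2_{j,r}=((\tilde U^*\tilde U)^{-1})_{jj}$. This is the squared norm of $\tilde U(\tilde U^*\tilde U)^{-1}e_j\in H_r(v)$, the solution of least norm of $\tilde U^*g=e_j$.

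For $g\in H_r(v)$, (F2) shows that $U^*g$ equals $\tilde U^*g$ on $J_{r,v}$ and vanishes elsewhere. This proves the second claim. Finally, $U^*g=e_j$ gives $\Pi g=\psi_j$, and so $\|g\|^2=\sigma_j^2+\|g-\psi_j\|^2$. \done

To bound $\Delta_r(j)$ it is thus enough to exhibit one good function $g$. We shall start from a one-hop solution and correct it by local functions in the kernel of $U^*$. The next lemma supplies both.

\begin{lemma}\label{dual}
There are a constant $\kappa=\kappa(d,q,\beta)\ge1$ and a $1$-local operator $\Phi$ such that $U^*\Phi=\Id$ and $\|\Phi\|^2\le\kappa$. Consequently,
\begin{enumerate}
\item[(1.)] $\|Ua\|^2\ge|a|^2/\kappa$ for all $a\in\R^J$, and $\Delta_r(j)\le\sigma^2_{j,r}\le\kappa$;
\item[(2.)] the operator $D=\Id-\Phi U^*$ satisfies $U^*D=0$ and maps $H_s(v)$ into $H_{s+2}(v)$.
\end{enumerate}
\end{lemma}
\pf Fix $j$, and put $v=v_j$ and $\M=\M_{1,v}$. For $F\subset S(j)$, let $x^F$ be the configuration on $\M$ equal to $j$ on $F$ and to $0$ elsewhere. Define
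$$
\phi_j=\Phi e_j=\sum_{F\subset S(j)}(-1)^{|S(j)\setminus F|}\,\frac{\one\{X_\M=x^F\}}{\Pb(X_\M=x^F)}.
$$
By the Markov property, the conditional mean of the fraction given $X_{V\setminus v}$ is $\one\{X_{\M\setminus v}=x^F_{\M\setminus v}\}/\Pb(X_{\M\setminus v}=x^F_{\M\setminus v})$. For $v\notin F$, the contributions of $F$ and $F\cup\{v\}$ therefore cancel, and $\E(\phi_j\mid X_{V\setminus v})=0$. It follows that $\phi_j\in H_1(v)$, and that $\langle\phi_j,T_k\rangle=0$ if $v\notin S(k)$. If $v\in S(k)$, then $S(k)\subset\M$ and
$$
\langle\phi_j,T_k\rangle=\sum_{F\subset S(j)}(-1)^{|S(j)\setminus F|}T_k(x^F)=\one\{k=j\}.
$$
Thus $U^*\Phi=\Id$, and $\|\Phi\|$ is bounded by \eqref{energy} and (F3).

Part (1.) follows from $a=\Phi^*Ua$ and from Lemma \ref{variational} with $g=\phi_j$. In part (2.), $U^*D=0$ is immediate. If $g\in H_s(v)$ and $(U^*g)_k\ne0$, then $\dist(v,v_k)\le s+1$ by (F2), so $\phi_k\in H_{s+2}(v)$ by (F1). \done

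\section{Efficiency of the local $\M_{r,v}$-marginal estimates}
\subsection{A necessary and sufficient condition}
Define $Y_r,W_r:\R^J\to L^2_0$ by
$$
Y_re_j=P_{r,v_j}T_j-\E T_j,\qquad W_r=U-Y_r .
$$
The function $Y_re_j$ is the part of $T_j$ that can be predicted from the buffer, and $W_r$ is $r$-local. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of the covariance matrix $Y_r^*Y_r$, put
$$
\rho_r=\frac1n\sum_{i=1}^n\min(\lambda_i,1).
$$
Without the truncation at $1$, this would be an average point-to-set correlation (see Montanari and Semerjian, 2006). The truncation discounts a small number of common factors, however strong. Indeed, by the Eckart--Young theorem, every $Z:\R^J\to L^2_0$ satisfies
\begin{equation}\label{ey}
n\rho_r\le\mathrm{rank}(Z)+\|Y_r-Z\|_2^2 .
\end{equation}

\begin{theorem}\label{criterion}
Assume \eqref{class}.
\begin{enumerate}
\item[(1.)] For all $r,R\ge1$, we have $\delta_R\le C\rho_r+C^r/R$.
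\item[(2.)] For all $r\ge1$ and $\eta>0$, there is $R=R(r,\eta,d,q,\beta)$ such that $\min_{t\le R}\rho_t\le3\delta_r^{1/3}+\eta$.
\end{enumerate}
Hence, over any family of models satisfying \eqref{class}, $\delta_R\to0$ uniformly as $R\to\infty$ if and only if $\min_{t\le R}\rho_t\to0$ uniformly.
\end{theorem}

\noindent{\bf Proof of (1.).} Write $Y,W,\rho$ for $Y_r,W_r,\rho_r$, and let $Z=DW$. By Lemma \ref{dual}, $Z$ is $(r+2)$-local and $U^*Z=0$. The vector $U^*We_k$ has at most $C^r$ nonzero entries, all bounded by $1$. So $\|Ze_k\|\le C^r$, and (F3) gives $\|Z\|^2\le\Lambda$ with $\Lambda=C^r$.

We first correct $\Phi$ by a combination of the columns of $Z$ that need not be local. Let ${\cal Q}$ be the span of the eigenvectors of $Y^*Y$ with eigenvalue at most $1/(4\kappa)$. Its codimension is at most $4\kappa\rho n$, and the restriction of $Y$ to ${\cal Q}$ has squared Hilbert--Schmidt norm at most $\rho n$. For $a\in{\cal Q}$, Lemma \ref{dual} gives $\|Ya\|\le\|Ua\|/2$, so
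$$
\langle a,U^*Wa\rangle=\|Ua\|^2-\langle Ua,Ya\rangle\ge\tfrac12\|Ua\|^2\ge\frac{|a|^2}{2\kappa}.
$$
Thus $U^*W$ maps ${\cal Q}$ bijectively onto a subspace ${\cal Q}'$ of the same dimension. Let $B$ be the inverse of this map on ${\cal Q}'$, and zero on the orthogonal complement of ${\cal Q}'$. Then $\|B\|\le2\kappa$, and $U^*WB$ is the orthogonal projection $Q'$ onto ${\cal Q}'$. Since $\Pi\Phi=\Psi$, $\Pi WB=\Psi Q'$ and $(\Id-\Pi)W=-(\Id-\Pi)Y$,
$$
\Omega:=\Phi+ZB-\Psi=(\Id-\Pi)\big\{\Phi(\Id-Q')-YB\big\}.
$$
As $B=BQ'$ and the range of $B$ is ${\cal Q}$, we obtain
$$
\|\Omega\|_2^2\le\kappa\cdot4\kappa\rho n+4\kappa^2\rho n=8\kappa^2\rho n.
$$

Next we localize by polynomial approximation, as is done for inverses of band matrices (Demko, Moss and Smith, 1984). Let $L=\Id-ZZ^*/\Lambda$. Then $0\le L\le\Id$, $U^*L=U^*$ and $L\Psi=\Psi$. By (F1) and (F2), $L$ maps $H_s(v)$ into $H_{s+2r+4}(v)$. With $m=\lfloor(R-1)/(2r+4)\rfloor$, the function $L^m\phi_j$ is therefore admissible in Lemma \ref{variational} at radius $R$. Moreover,
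$$
L^m\Phi-\Psi=L^m\Omega-L^mZB,\qquad
\|L^mZ\|^2\le\Lambda\max_{0\le x\le1}x(1-x)^{2m}\le\frac{\Lambda}{2m+1}.
$$
Since $\|B\|_2^2\le4\kappa^2n$, it follows that $\delta_R\le16\kappa^2\rho+8\kappa^2\Lambda/(2m+1)$. We conclude by noting that $2m+1\ge R/(2r+4)$.
\vspace{2mm}

\noindent{\bf Proof of (2.).} Put $a=\delta_r^{1/3}+\eta/3$ and $\lambda=1/a\le3/\eta$. Choose $\epsilon=\epsilon(\eta)>0$ with $2\epsilon^2+2(3/\eta+1)\epsilon\le\eta/4$. Let $\Psi_r$ have the minimizers of Lemma \ref{variational} as its columns, so that $\|\Psi_r-\Psi\|_2^2=n\delta_r$. For $s\ge r$, both $\Psi_r$ and $W_s$ are $s$-local, with squared norms at most $\Lambda_s=C^s$. Let $\ell_s=\lceil\Lambda_s/\epsilon^2\rceil$.

The conditioning $\sigma$-fields decrease with the radius. Hence $\|Y_s-Y_t\|_2^2=\|Y_s\|_2^2-\|Y_t\|_2^2$ for $s\le t$, and also $\|Y_s\|_2^2\le n/4$. Define $s_0=r$ and $s_{i+1}=(2\ell_{s_i}+1)s_i$. By the pigeonhole principle, some $i\le\epsilon^{-2}$ satisfies $\|Y_{s_i}-Y_{s_{i+1}}\|_2^2\le\epsilon^2n$. Put $s=s_i$. By the same principle, some $t\in\{s,3s,\dots,(2\ell_s-1)s\}$ satisfies
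$$
\|Y_t-Y_{t+2s}\|_2^2\le n/\ell_s,\qquad\mbox{and also}\qquad \|Y_s-Y_t\|_2^2\le\epsilon^2n .
$$
This $t$ is bounded in terms of $r,\eta,d,q,\beta$.

Let $Z$ be $\Psi_r$ or $W_s$. By (F1) and (F2), the entry $\langle Ze_k,Y_te_j\rangle$ vanishes if $\dist(v_j,v_k)>t+s$, and equals $\langle Ze_k,(Y_t-Y_{t+2s})e_j\rangle$ otherwise. Therefore
\begin{equation}\label{orth}
\|Z^*Y_t\|_2^2\le\|Z^*(Y_t-Y_{t+2s})\|_2^2\le\epsilon^2n .
\end{equation}
Let $Q$ be the spectral projection of $K$ for $[0,\lambda]$. Since $\mathrm{tr}\,K\le n/4$, the rank of $\Id-Q$ is at most $an/4$. From $U=\Psi K$ we get
$$
Y_tQ=\Psi_rKQ-W_sQ+(\Psi-\Psi_r)KQ-(Y_s-Y_t)Q .
$$
Take the Hilbert--Schmidt inner product with $Y_tQ$, and use \eqref{orth} for the first two terms. With $y=\|Y_tQ\|_2/\sqrt n$, this gives $y^2\le(\lambda+1)\epsilon+y(\lambda\sqrt{\delta_r}+\epsilon)$. Consequently
$$
y^2\le2(\lambda+1)\epsilon+2\lambda^2\delta_r+2\epsilon^2\le2a+\eta/4 .
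$$
Applying \eqref{ey} to $Y_t(\Id-Q)$ yields $\rho_t\le a/4+y^2\le3\delta_r^{1/3}+\eta$. \done

\subsection{Attractive models at every temperature}
Let $\gamma>0$. We call the true distribution {\it $\gamma$-attractive} if
$$
p(x)\propto\prod_{v\in V}w_v(x_v)\prod_{uv\in E}w_{uv}(x_u,x_v)
$$
and the sets $I_v$ can be totally ordered so that, for every edge $uv$,
\begin{equation}\label{odds}
\frac{w_{uv}(a,b)\,w_{uv}(a',b')}{w_{uv}(a,b')\,w_{uv}(a',b)}\ge e^\gamma\qquad\mbox{whenever }a>a',\ b>b'.
\end{equation}
For binary variables, this holds if the two-factor interactions of all edges are at least $\gamma$ and the higher ones are zero. The main effects may have any signs, and the fitted model may contain higher order terms. By reversing orders, the definition also covers negative interactions on bipartite graphs. In this subsection $C$ may also depend on $\gamma$. We write $\log^*R$ for the number of logarithms needed to bring $R$ down to at most $1$.

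\begin{theorem}\label{attractive}
Assume \eqref{class}, and let the true distribution be $\gamma$-attractive. There is $C=C(d,q,\beta,\gamma)$ such that, for all $R\ge2$,
$$
\delta_R\le\frac{C}{(\log^*R)^{1/6}}
\qquad\mbox{and}\qquad
1\le\frac{\sum_{j\in J}\sigma^2_{j,R}}{\sum_{j\in J}\sigma^2_j}\le1+\frac{C}{(\log^*R)^{1/6}} .
$$
\end{theorem}

We shall show that, around most vertices, two independent configurations of a distant buffer give almost ordered conditional distributions. The influence of the buffer on a whole region is then described by a single number, which makes $\rho_r$ small.

We use the cluster swapping construction of Sheffield (2005), a two-copy version of the coupling of Edwards and Sokal (1988). The idea of ordering two measures by excluding large clusters of opposite signs also comes from Sheffield's work on lattices. To exclude them on an arbitrary finite graph, we need a version of the two-ghost inequality of Hutchcroft (2020), which builds on Aizenman, Kesten and Newman (1987). The proof of the next lemma follows their argument.

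\begin{lemma}\label{ghost}
Open the edges $e$ of $G$ independently with probabilities $p_e\in[0,1]$. For an integer $h\ge1$, let ${\cal T}_e$ be the event that the ends of $e$ lie in distinct open clusters, each with at least $h$ vertices. Then $\sum_ep_e\Pb({\cal T}_e)\le20|V|\sqrt{d/h}$.
\end{lemma}
\pf Let $\omega_e$ indicate that $e$ is open. For $S\subset V$, let $b(S)$ be the sum of $p_e-\omega_e$ over the edges with at least one end in $S$. Explore the clusters of a fixed set of vertices, one edge at a time. The running sum of $p_e-\omega_e$ is a martingale whose increments have conditional variance at most $1/4$. Its final value is $b(S)$, where $S$ is the union of these clusters.

Mark each vertex independently with probability $1/h$, and let $S$ be the union of the clusters containing a mark. By the above, $\E b(S)=0$. The sum of $b({\cal C})$ over the marked clusters ${\cal C}$ exceeds $b(S)$ by the sum of $p_e$ over the edges joining two distinct marked clusters. Clusters of size at least $h$ are marked independently, each with probability at least $1/2$. Writing ${\cal C}_v$ for the cluster of $v$, we get
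$$
\frac14\sum_ep_e\Pb({\cal T}_e)\le\E\sum_{\cal C}\min\Big(1,\frac{|{\cal C}|}h\Big)|b({\cal C})|=\sum_{v\in V}\E\frac{|b({\cal C}_v)|}{\max(|{\cal C}_v|,h)} .
$$
If the last denominator lies in $[2^{i-1}h,2^ih)$, the exploration from $v$ takes at most $d2^ih$ steps. By Doob's $L^2$ inequality, each expectation is at most $\sum_{i\ge1}\sqrt{d2^ih}/(2^{i-1}h)\le5\sqrt{d/h}$. \done

Now let $X,X'$ be independent with the $\gamma$-attractive law $p$. Give $v$ the sign $+$, $-$ or $0$ according as $X_v>X'_v$, $X_v<X'_v$ or $X_v=X'_v$. If the ends of $e=uv$ have the same nonzero sign, put
$$
p_e=1-\frac{w_{uv}(X_u,X'_v)\,w_{uv}(X'_u,X_v)}{w_{uv}(X_u,X_v)\,w_{uv}(X'_u,X'_v)}\ \ge\ p_0:=1-e^{-\gamma}.
$$
Otherwise put $p_e=0$. Take independent uniform variables $\xi_e$ on $(0,1)$, and open $e$ if $\xi_e\le p_e$. The sign is constant on each open cluster, and the following holds.
\begin{itemize}
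\item[(S)] Given the unordered pairs $\{X_v,X'_v\}$, $v\in V$, and the set of open edges, the clusters of nonzero sign have independent uniform signs.
\end{itemize}
To see this, fix the unordered pairs. In $p(X)p(X')$, only the edges with two ends of nonzero sign give factors that depend on the signs. Up to a constant, such a factor is $1$ for equal signs and $1-\pi_e$ for opposite signs, where $\pi_e$ is the value that $p_e$ takes for equal signs. In the joint law of signs and open edges, such an edge thus has weight $1-\pi_e$ when closed, whatever the signs, and weight $\pi_e\one\{\mbox{equal signs}\}$ when open. This proves (S).

Fix $1\le s<t$. For $z\in V$, let $E_z^+$ be the event that some cluster of sign $+$ meets both $\M_{s,z}$ and $V\setminus\A_{t,z}$, and define $E_z^-$ likewise. Equivalently, there is an open path of that sign which ends in $V\setminus\A_{t,z}$ and whose first vertex is its only vertex in $\M_{s,z}$. We call such a path an {\it arm}. An arm starts in $\B_{s,z}$, avoids $\A_{s,z}$, and has at least $t-s+1$ vertices.

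\begin{lemma}\label{arms}
$\sum_{z\in V}\Pb(E_z^+\cap E_z^-)\le\exp(C^s)\,|V|/\sqrt{t-s}$.
\end{lemma}
\pf Put $h=t-s+1\ge2$. Call an edge an interface if it joins two clusters of size at least $h$ with opposite signs. By (S), an edge is as likely to be an interface as to join two distinct such clusters of the same sign, in which case $p_e\ge p_0$. Lemma \ref{ghost}, applied conditionally on $(X,X')$, bounds the expected number of interfaces by $20p_0^{-1}|V|\sqrt{d/h}$.

Let $\M=\M_{s,z}$. Condition on $(X,X')$ outside $\M$ and on the $\xi_e$ of the edges not contained in $\M$. The existence of arms then depends only on $(X,X')_\M$. Suppose that some value of $(X,X')_\M$ produces a $+$ arm starting at $u$ and a $-$ arm starting at $u'$. Join $u$ to $u'$ by a simple path in $\M$, and change this value at the inner vertices of the path so that they have sign $+$. Both arms are unaffected.

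By \eqref{energy}, with conditional probability at least $(\alpha^2p_0)^{|\M|}$ the changed value occurs and $\xi_e\le p_0$ all along the path. The last edge of the path is then an interface. Hence
$$
\Pb(E_z^+\cap E_z^-)\le(\alpha^2p_0)^{-(d+1)^s}\,\Pb(\M_{s,z}\mbox{ contains an interface}).
$$
Each edge lies in at most $(d+1)^s$ of the sets $\M_{s,z}$, so summing over $z$ proves the lemma. \done

\begin{lemma}\label{factor}
Let $\F$ be a nonempty finite family of coordinatewise nondecreasing functions of $X_{\M_{s,z}}$ with values in $[0,1]$. For every integer $k\ge1$, there is a function $\zeta$ of $X$ taking at most $k$ values such that
$$
\sum_{f\in\F}\E\,\var(P_{t,z}f\mid\zeta)\le\frac{|\F|}k+k^2\Big\{|\F|\,\Pb(E_z^+\cap E_z^-)+4\sum_{f\in\F}\|P_{s,z}f-P_{t,z}f\|\Big\}.
$$
\end{lemma}
\pf We omit the index $z$. Put $\nabla_f=(P_tf)(X)-(P_tf)(X')$, and let ${\cal E}=(E^+)^c\cap\{\nabla_f>0\}$.

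Condition on the unordered pairs, the open edges, and the signs of the clusters that meet $V\setminus\A_t$. These data determine ${\cal E}$. Exchange $X$ and $X'$ on all the other clusters, and call the new first configuration $\tilde X$. By (S), $\tilde X$ has the same conditional law as $X$. On the exchanged clusters, $\tilde X=X'$. On ${\cal E}$, no other cluster that meets $\M_s$ has sign $+$, so $\tilde X\le X'$ throughout $\M_s$. Therefore
$$
\E\big[(f(X)-f(X'))\one_{\cal E}\big]\le0 .
$$
Since arms avoid $\A_s$, the event ${\cal E}$ is also determined by $(X,X')_{V\setminus\A_s}$ and the $\xi_e$. We may thus replace $f$ by $P_sf$ in this inequality, which gives
$$
\E\big[(\nabla_f)_+\one_{(E^+)^c}\big]\le2\|P_sf-P_tf\| .
$$
By symmetry, the same bound holds for the negative part on $(E^-)^c$. Let $\chi=\min\{\sum_f(\nabla_f)_+,\sum_f(\nabla_f)_-\}\le|\F|$. We have shown that $\E\chi$ is at most the expression in braces in the statement.

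Divide $[0,1]$ into $k$ intervals of equal length, and let $\zeta$ be the index of the interval containing $|\F|^{-1}\sum_fP_tf$. Put $\zeta'=\zeta(X')$ and $\mu_i=\Pb(\zeta=i)$. On the event $\zeta=\zeta'$,
$$
\sum_f\nabla_f^2\le\sum_f|\nabla_f|=\Big|\sum_f\nabla_f\Big|+2\chi\le\frac{|\F|}k+2\chi .
$$
So, if $\mu_i\ge k^{-2}$,
$$
\mu_i\sum_f\var(P_tf\mid\zeta=i)=\frac1{2\mu_i}\E\Big[\sum_f\nabla_f^2\,\one\{\zeta=\zeta'=i\}\Big]\le\frac{\mu_i|\F|}{2k}+k^2\,\E\big[\chi\one\{\zeta=\zeta'=i\}\big].
$$
The remaining values of $i$ have total probability at most $1/k$, and together contribute at most $|\F|/(4k)$. Summing over $i$ completes the proof. \done

\noindent{\bf Proof of Theorem \ref{attractive}.} Fix an integer $k\ge1$ and put $\ell=k^2$. If $v_j$ lies in a component of $G$ with at most $\ell$ vertices, then $Y_re_j=0$ for $r\ge\ell$, and we set this index aside. In the other components, choose a maximal set ${\cal Z}$ of vertices at mutual distances greater than $2\ell$. The balls $\M_{\ell,z}$, $z\in{\cal Z}$, are disjoint and have more than $\ell$ vertices, so $|{\cal Z}|\le n/k^2$. Assign each remaining $j$ to some $z(j)\in{\cal Z}$ within distance $2\ell$ of $v_j$.

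Since $\one\{X_v=a\}=\one\{X_v\ge a\}-\one\{X_v>a\}$, each $T_j$ is a signed sum of at most $2^{d+1}$ nondecreasing indicator functions of $X_{S(j)}$. Let $\F_z$ list these functions, with repetitions, for all $j$ with $z(j)=z$. They depend only on $X_{\M_{2\ell+1,z}}$. Also $|\F_z|\le C^{\ell}$ and $\sum_z|\F_z|\le Cn$.

Define $s_0=2\ell+1$ and $s_{i+1}=s_i+\lceil\exp(C_1^{s_i})\rceil$. By Lemma \ref{arms} and $k\le\ell\le s_i$, we can choose $C_1=C_1(d,q,\beta,\gamma)$ so that every pair $(s,t)=(s_i,s_{i+1})$ satisfies
\begin{equation}\label{fewarms}
t\ge s+4\ell,\qquad\sum_{z\in{\cal Z}}|\F_z|\,\Pb(E_z^+\cap E_z^-)\le n/k^3 .
\end{equation}
The quantity $\sum_z\sum_{f\in\F_z}\var(P_{s,z}f)$ lies in $[0,Cn]$ and is nonincreasing in $s$. Hence, for some $i<k^6$, its decrease from $s=s_i$ to $t=s_{i+1}$ is
\begin{equation}\label{stable}
\sum_z\sum_{f\in\F_z}\|P_{s,z}f-P_{t,z}f\|^2\le Cn/k^6 .
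\end{equation}
By the Cauchy--Schwarz inequality, the same sum without the squares is at most $Cn/k^3$. Lemma \ref{factor} and \eqref{fewarms} now give variables $\zeta_z$, each with at most $k$ values, such that
\begin{equation}\label{resid}
\sum_z\sum_{f\in\F_z}\E\,\var(P_{t,z}f\mid\zeta_z)\le Cn/k .
\end{equation}

Define $Ze_j=\E(P_{t,z}T_j\mid\zeta_z)-\E T_j$ with $z=z(j)$, and $Ze_j=0$ for the indices set aside. The rank of $Z$ is at most $k|{\cal Z}|\le n/k$. Put $r=s+2\ell$. By (F1), $\A_{s,z}\subset\A_{r,v_j}\subset\A_{t,z}$ for $z=z(j)$, so that
$$
\|P_{r,v_j}f-P_{t,z}f\|\le\|P_{s,z}f-P_{t,z}f\| .
$$
With \eqref{stable} and \eqref{resid}, this yields $\|Y_r-Z\|_2^2\le Cn/k$. By \eqref{ey}, $\rho_r\le C/k$, and $r\le s_{k^6}$.

Theorem \ref{criterion} therefore gives $\delta_R\le C/k$ for all $R\ge R_k=kC^{s_{k^6}}$. Each step from $s_i$ to $s_{i+1}$ increases $\log^*$ by at most a constant, so $\log^*R_k\le C_2k^6$ with $C_2=C_2(d,q,\beta,\gamma)$. Given $R$, take the largest $k$ with $C_2k^6<\log^*R$; if there is none, use $\delta_R\le\kappa$. This proves the first claim. The second follows from \eqref{four} and Lemma \ref{variational}. \done

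\subsection{A geometric rate for every coordinate}
We return to general hierarchical models. Let $\E_vf=\E(f\mid X_{V\setminus v})$. We say that $p$ satisfies the Poincar\'e inequality with constant $\tau\ge1$ if
\begin{equation}\label{poincare}
\var(f)\le\tau\sum_{v\in V}\|f-\E_vf\|^2\qquad\mbox{for all }f.
\end{equation}
Equivalently, the Gibbs sampler that updates each variable at rate one has spectral gap at least $1/\tau$. Under Dobrushin's condition, for instance, $\tau$ can be taken independent of $|V|$ (Wu, 2006).

We use the detectability lemma of Aharonov et al.\ (2009), in the form proved by Anshu, Arad and Vidick (2016, Lemma 2 and Corollary 3). Let $Q_1,\dots,Q_m$ be orthogonal projections, each commuting with all but at most $d$ of the others. Suppose that $\sum_iQ_i\ge\tau^{-1}\Id$ on the orthogonal complement of their common kernel. Then every $f$ in that complement satisfies, for any order of the product,
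\begin{equation}\label{dl}
\Big\|\prod_i(\Id-Q_i)f\Big\|^2\le\frac{\|f\|^2}{1+1/(\tau d^2)} .
\end{equation}

\begin{theorem}\label{geometric}
Assume \eqref{class} and \eqref{poincare}. Then, for all $j\in J$ and $r\ge1$,
$$
0\le\sigma^2_{j,r}-\sigma^2_j\le C\exp\Big(-\frac r{C\tau^2}\Big).
$$
\end{theorem}
\pf Colour $G$ properly with $d+1$ colours, and let $\Gamma$ be the product of all the $\E_v$, taken one colour class after another. By the Markov property, $\E_u$ and $\E_v$ commute unless $uv\in E$. So \eqref{dl}, with $Q_v=\Id-\E_v$, gives
$$
(1+\tau d^2)^{-1}\Id\le\Id-\Gamma^*\Gamma\le\Id\qquad\mbox{on }L^2_0 .
$$
By \eqref{poincare}, $\|Ua\|^2\le\tau\sum_v(\sum_{k:v\in S(k)}|a_k|)^2\le C\tau|a|^2$. Hence $\|D\|^2\le\Lambda$ with $\Lambda=C\tau$. On $L^2_0$, define the self-adjoint operator
$$
L=\Id-\Lambda^{-1}D(\Id-\Gamma^*\Gamma)D^* .
$$
Since $U^*D=0$, we have $U^*L=U^*$ and $L\psi_j=\psi_j$. If $U^*f=0$, then $f$ is orthogonal to the range of $U$, so $\|D^*f\|=\|f-U\Phi^*f\|\ge\|f\|$. It follows that $0\le L\le(1-1/(C\tau^2))\Id$ on the kernel of $U^*$, which is invariant under $L$. As $\phi_j-\psi_j=(\Id-\Pi)\phi_j$ lies in this kernel,
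\begin{equation}\label{contract}
U^*L^m\phi_j=e_j,\qquad\|L^m\phi_j-\psi_j\|^2\le\kappa\exp\{-m/(C\tau^2)\}.
\end{equation}

It remains to check locality. Let $g\in H_s(v)$. By (F2), $f=D^*g$ depends only on $X_{\M_{s+2,v}}$. When the operators of one colour class act on a function of $X_{\M_{i,v}}$, the factors $\E_w$ with $w\notin\M_{i,v}$ can be omitted, and the result depends only on $X_{\M_{i+1,v}}$. Put $s'=s+2d+4$. Then $\Gamma^*\Gamma f$ depends only on $X_{\M_{s',v}}$, and is obtained from $f$ by applying operators $\E_w$ with $w\in\M_{s'-1,v}\subset\A_{s',v}$. For such $w$ we have $P_{s',v}\E_w=P_{s',v}$, so $f-\Gamma^*\Gamma f\in H_{s'}(v)$. By Lemma \ref{dual}, $Lg\in H_{s+2d+6}(v)$.

The theorem follows from \eqref{contract} and Lemma \ref{variational}, with $m=\lfloor(r-1)/(2d+6)\rfloor$. \done

\noindent{\bf Remark:} The minimizer in Lemma \ref{variational} is the influence function of $\hat\theta^{\,r}_j$. So $\Delta_r(j)$ is also the asymptotic variance of $\hat\theta^{\,r}_j-\hat\theta_j$, and our bounds show that the local and global estimates are close to each other. The bounds hold for every choice of the $v_j$. By convexity, Theorems \ref{attractive} and \ref{geometric} therefore extend to fixed convex combinations of the estimates obtained at the different vertices of $S(j)$.

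\section{Examples}
Both examples are binary graphical models. We write $\varepsilon_v=2X_v-1$, so that $T_j=(1+\varepsilon_u)(1+\varepsilon_v)/4$ for the parameter $j$ of an edge $uv$.

\subsection{A sharp threshold on trees}
Take two complete $b$-ary trees of depth $h$, with $b\ge2$, and join their roots $u,v$ by an edge. Let $p\propto\exp(\nu\sum_{xy\in E}\varepsilon_x\varepsilon_y)$ with $\nu>0$, and put $\lambda=\tanh\nu$. This model is $4\nu$-attractive.

\begin{proposition}\label{tree}
If $b\lambda^2<1$, then $\Delta_r(j)\le Ce^{-r/C}$ for all $j$ and $r$, with $C=C(b,\nu)$. If $b\lambda^2>1$, then the parameter $j$ of the edge $uv$ satisfies
$$
\Delta_r(j)\ge16\Big(\frac{b\lambda^2-1}{(b-1)\lambda^2}\Big)^2\qquad\mbox{for all }r<h.
$$
\end{proposition}
\pf For $b\lambda^2<1$, Berger et al.\ (2005) proved that this Ising model on one complete $b$-ary tree satisfies \eqref{poincare} with a constant independent of the depth. The inequality passes to the product of two copies, and one more edge changes the constant by a bounded factor. So Theorem \ref{geometric} applies.

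For $b\lambda^2>1$, we use the second moment argument of Kesten and Stigum (1966). The edge products $\varepsilon_x\varepsilon_y$ are independent with mean $\lambda$, and are uncorrelated with the single spins. Hence $\psi_j=4(\varepsilon_u\varepsilon_v-\lambda)/(1-\lambda^2)$. Let $Z_u$ be $(b\lambda)^{-h}$ times the sum of the spins at the leaves below $u$, and define $Z_v$ likewise. These normalized sums form a martingale in the depth, so $\E(Z_u\mid\varepsilon_u)=\varepsilon_u$ and
$$
\E(Z_u^2\mid\varepsilon_u)=1+(1-\lambda^2)\sum_{i=1}^h(b\lambda^2)^{-i}\le c:=\frac{(b-1)\lambda^2}{b\lambda^2-1}.
$$
By conditional independence, $\langle\psi_j,Z_uZ_v\rangle=4$ and $\|Z_uZ_v\|\le c$. For $r<h$, every $g\in H_r(v_j)$ is orthogonal to $Z_uZ_v$. Thus $\|g-\psi_j\|\ge4/c$, and we conclude by Lemma \ref{variational}. \done

Theorem \ref{attractive} therefore cannot hold for each coordinate separately. On these trees, Theorem \ref{geometric} reaches the threshold beyond which uniform coordinatewise convergence fails.

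\subsection{A lattice with some zero interactions}
Let $O$ be the four-neighbour $k\times k$ lattice and $V=O\times O\times\{1,2\}$. We call the sets $O\times\{y\}\times\{1\}$ and $\{x\}\times O\times\{2\}$ {\it sheets}, and give each the edges of $O$. We also join $(x,y,1)$ to $(x,y,2)$ by an edge, called a {\it rung}. The degrees are at most $5$, and the rungs carry at least $n/7$ of the parameters. Let $p\propto\exp(\nu\sum\varepsilon_u\varepsilon_v)$, where the sum is over the edges of the sheets. Then \eqref{odds} holds with $\gamma=0$.

\begin{proposition}\label{rungs}
For every $M>1$ there is $\nu>0$ such that $\sigma^2_{j,r}\ge M\sigma^2_j$ for all $k$, all $r<k-1$ and every rung parameter $j$.
\end{proposition}
\pf The sheets are independent Ising models. By the Peierls argument, any two spins of a sheet have correlation at least some $a(\nu)$, independent of $k$, with $a(\nu)\to1$ as $\nu\to\infty$. Indeed, unequal spins are separated by a minimal edge cut on which all edges disagree. There are $O(m^23^m)$ minimal cuts of size $m$ separating two given sites of $O$, and each disagrees entirely with probability at most $e^{-2\nu m}$. We take $\nu$ large enough that $a(\nu)>0$.

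Let $f=\varepsilon_{(x,y,1)}\varepsilon_{(x,y,2)}$ correspond to the rung $j$. Reversing all the spins of either of its two sheets preserves $p$ and changes the sign of $f$. Every single spin and every other edge product is invariant under at least one of these two reversals, and is therefore orthogonal to $f$. Hence $\psi_j=4f$ and $\sigma_j^2=16$.

Choose $x',y'\in O$ at distance greater than $r$ from $x$ and $y$ respectively. Put $f'=\varepsilon_{(x',y,1)}\varepsilon_{(x,y',2)}$ and $c=\langle f,f'\rangle\ge a(\nu)^2$. If $g\in H_r(v_j)$ and $U^*g=e_j$, then $\langle g,f\rangle=4$ and $\langle g,f'\rangle=0$. Thus
$$
16=\langle g,f-cf'\rangle^2\le(1-c^2)\|g\|^2 .
$$
By Lemma \ref{variational}, $\sigma^2_{j,r}/\sigma_j^2\ge1/(1-a(\nu)^4)$, which exceeds $M$ for large $\nu$. \done

The hypothesis $\gamma>0$ in Theorem \ref{attractive} thus cannot be weakened to $\gamma\ge0$, even on graphs of polynomial growth.

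\section{Conclusion}
The inequalities \eqref{mw} order the local and global variances. We have determined when the gap between them closes uniformly in the size of the graph. On average, it closes exactly when the influence of the buffer is approximately of low rank. This is always the case for $\gamma$-attractive models, whether or not they have long-range order. Under a Poincar\'e inequality, the gap closes geometrically for each parameter.

The rate in Theorem \ref{attractive} is very slow because of the choice of scales in the proof, and we do not claim that it is optimal. The theorem shows that a radius independent of the graph suffices, but it does not supply a practical one. Whether a polynomial rate holds at every temperature remains open.

\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aharonov, D., Arad, I., Landau, Z. and Vazirani, U. (2009), The detectability lemma and quantum gap amplification, {\it Proceedings of the 41st ACM Symposium on Theory of Computing}, 417--426.

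Aizenman, M., Kesten, H. and Newman, C.M. (1987), Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation, {\it Comm. Math. Phys.}, {\bf 111}, 505--531.

Anshu, A., Arad, I. and Vidick, T. (2016), A simple proof of the detectability lemma and spectral gap amplification, arXiv:1602.01210.

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005), Glauber dynamics on trees and hyperbolic graphs, {\it Probab. Theory Related Fields}, {\bf 131}, 311--340.

Demko, S., Moss, W.F. and Smith, P.W. (1984), Decay rates for inverses of band matrices, {\it Math. Comp.}, {\bf 43}, 491--499.

Edwards, R.G. and Sokal, A.D. (1988), Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm, {\it Phys. Rev. D}, {\bf 38}, 2009--2012.

Glaser, P., Huang, K.H. and Gretton, A. (2024), Near-optimality of contrastive divergence algorithms, {\it Advances in Neural Information Processing Systems}. Also arXiv:2510.13438.

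Hutchcroft, T. (2020), Locality of the critical probability for transitive graphs of exponential growth, {\it Ann. Probab.}, {\bf 48}. Also arXiv:1808.08940.

Jan\v{z}ura, M. (1997), Asymptotic results in parameter estimation for Gibbs random fields, {\it Kybernetika}, {\bf 33}, 133--159.

Kesten, H. and Stigum, B.P. (1966), Additional limit theorems for indecomposable multidimensional Galton--Watson processes, {\it Ann. Math. Statist.}, {\bf 37}, 1463--1481.

Koehler, F., Heckett, A. and Risteski, A. (2023), Statistical efficiency of score matching: the view from isoperimetry, {\it International Conference on Learning Representations}. Also arXiv:2210.00726.

Li, Y. et al. (2024), Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines, arXiv:2407.21046.

Liang, P. and Jordan, M.I. (2008), An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, {\it International Conference on Machine Learning}.

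Massam, H. and Wang, N. (2013), Distributed parameter estimation of discrete hierarchical models via marginal likelihoods, arXiv:1310.5666.

Massam, H. and Wang, N. (2015), A local approach to estimation in discrete loglinear models, arXiv:1504.05434.

Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. III (2014), Marginal likelihoods for distributed parameter estimation of Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 62}. Also arXiv:1303.4756.

Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014), Distributed parameter estimation in probabilistic graphical models, arXiv:1406.3070.

Montanari, A. and Semerjian, G. (2006), Rigorous inequalities between length and time scales in glassy systems, {\it J. Stat. Phys.}, {\bf 125}, 23--54.

Sheffield, S. (2005), {\it Random Surfaces}, Ast\'erisque, {\bf 304}.

Wu, L. (2006), Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition, {\it Ann. Probab.}, {\bf 34}, 1960--1989.

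\endgroup
\end{document}
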